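\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\bl}{bl}
\DeclareMathOperator{\gl}{gl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ind}{ind}

\title{On the Shortest Basis of a Lattice with Short Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much longer than a generating set a lattice basis may have to be. A Euclidean lattice of rank $m$ that is generated by vectors of length at most $1$ has a basis of vectors of length $O(\sqrt{\log m/\log\log m})$. For an arbitrary norm the bound is $O(\log m/\log\log m)$. The classical bounds are $\sqrt m/2$ and $m/2$. Both new bounds are tight up to a constant factor, even for lattices generated by their shortest vectors. They follow from a strengthening of the Dubey--Liu support bound: for a matrix with polynomially bounded integer entries, the column lattice has a basis in which every vector is a signed sum of $O(\log m/\log\log m)$ columns.
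\end{abstract}

\section{Introduction}

This paper is about the price of passing from a generating set of a lattice to a basis. Let $A\in\Z^{m\times n}$ have full row rank, and write $\mathcal L(A):=A\Z^n$. The columns of $A$ need not contain a basis of $\mathcal L(A)$. Dubey and Liu \cite{DL} measured this failure by counting columns. If the entries of $A$ are polynomially bounded in $m$, their bound says that every $b\in\mathcal L(A)$ is an integer combination of $O(m\,\kappa(m))$ columns, where
\[
\kappa(m):=\frac{\log m}{\log\log m}\qquad(m\ge3).
\]
This is $O(\kappa(m))$ columns per dimension. We show that the columns can actually be distributed in this way over the vectors of a basis, with small coefficients. As a consequence, $\kappa(m)$ also governs the \emph{length} of lattice bases.

Let $L$ be a lattice of rank $m$ in an $m$-dimensional normed space. Define
\begin{align*}
\gl(L)&:=\min\{r\mid \text{$L$ is generated by vectors of norm at most $r$}\},\\
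\bl(L)&:=\min\{r\mid \text{$L$ has a basis of vectors of norm at most $r$}\}.
\end{align*}
Clearly $\gl(L)\le\bl(L)$. In the other direction, it is classical \cite{Cas,CN,MG} that
\begin{equation}\label{eq:classical}
\bl(L)\le\max\{1,m/2\}\gl(L),
\end{equation}
and that $m/2$ can be replaced by $\sqrt m/2$ for a Euclidean norm. To our knowledge, no better order of growth was known, and neither was any family with unbounded ratio $\bl(L)/\gl(L)$. Our main result gives the true order.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every lattice $L$ of rank $m\ge3$ satisfies
\begin{align}
\bl(L)&\le C\,\frac{\log m}{\log\log m}\,\gl(L)&&\text{for every norm,}\label{eq:any}\\
\bl(L)&\le C\sqrt{\frac{\log m}{\log\log m}}\,\gl(L)&&\text{for a Euclidean norm.}\label{eq:euclid}
\end{align}
Both bounds are tight up to the value of $C$. For all large $m$, this is witnessed by lattices in $\ell_1^m$ and $\ell_2^m$, respectively, that are generated by their shortest nonzero vectors.
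\end{theorem}

The upper bounds come from the following statement about sparse integer solutions.

\begin{theorem}\label{thm:sparse}
For every $\gamma\ge0$ there is a constant $C_\gamma$ with the following property. Let $A\in\Z^{m\times n}$ have full row rank, with $m\ge3$ and $\|A\|_\infty\le m^\gamma$. Then $\mathcal L(A)$ has a basis $b_1,\dots,b_m$ such that each system $Ax=b_i$ has an integer solution with
\[
\|x\|_0\le\|x\|_1\le C_\gamma\,\kappa(m).
\]
Given a Euclidean norm in which all columns of $A$ have length at most $1$, the basis can be chosen so that also $\|b_i\|\le C_\gamma\sqrt{\kappa(m)}$ for all $i$.
\end{theorem}

Many arguments in the geometry of numbers produce short generating sets. Theorem \ref{thm:main} turns them into statements about bases at a sublogarithmic loss. We record two examples.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that the following hold for $m\ge3$.
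\begin{enumerate}
\item Every Euclidean lattice $L$ of rank $m$ satisfies
\[
\bl(L)\le C\sqrt{\kappa(m)}\,\mu(L)\qquad\text{and}\qquad \bl(L)\,\lambda_1(L^*)\le Cm\sqrt{\kappa(m)}.
\]
\item Every convex body in $\R^m$ of lattice width at least $Cm\log^4m$ contains a unimodular simplex, that is, points $z,z+b_1,\dots,z+b_m\in\Z^m$ with $b_1,\dots,b_m$ a basis of $\Z^m$.
\end{enumerate}
\end{corollary}

All of these are existence results. We do not optimize constants or analyze running times.

\paragraph{Overview.} Section \ref{sec:related} compares the results with earlier work. Section \ref{sec:primitive} shows how to make a vector primitive by adding a few others to it. We then prove Theorem \ref{thm:sparse} by reducing the number of generators in three phases: to $m+o(m)$ in Section \ref{sec:phase1}, to $m+1$ in Section \ref{sec:phase2}, and to $m$ in Section \ref{sec:phase3}. The factor $\kappa(m)$ is paid in the first phase, and the other two lose only a constant. Section \ref{sec:upper} deduces the upper bounds of Theorem \ref{thm:main} and the corollary. Section \ref{sec:lower} gives the matching examples.

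\paragraph{Notation.} The letter $p$ always denotes a prime, and $[n]:=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. We write $\|x\|_0$ for the number of nonzero entries of $x$, $\|A\|_\infty$ for the largest absolute entry of $A$, $e_j$ for a unit vector, and $\mathbf 1_F$ for the indicator vector of a set $F$. For a lattice $L$, the symbols $L^*$, $\lambda_1(L)$ and $\mu(L)$ denote the dual lattice, the least norm of a nonzero vector, and the covering radius. The lattice width of a convex body $K$ is the minimum of $\max_{x,x'\in K}y\cdot(x-x')$ over nonzero $y\in\Z^m$.

\section{Related work}\label{sec:related}

Aliev, Averkov, De Loera and Oertel \cite{AADO} bounded the support of integer solutions through the prime factorization of a subdeterminant. Dubey and Liu \cite{DL} gave a linear algebra proof and derived the bound $O(m\log(\sqrt m\,t)/\log\log(\sqrt m\,t))$ for $\|A\|_\infty\le t$. We use two of their ideas. The first is that each prime accounts for at most $m$ generators, which is the source of $\kappa(m)$. The second is the duality between a generating set and its lattice of relations, which they express by Jacobi's formula. For polynomially bounded $t$, Theorem \ref{thm:sparse} contains their bound, since the columns used in the $m$ solutions generate $\mathcal L(A)$. An earlier bound on the size of minimal generating sets is in \cite{HV}.

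Conway and Sloane \cite{CS} found an $11$-dimensional lattice that is generated by its shortest vectors but has no basis of them, so that $\bl(L)>\gl(L)$. Martinet and Sch\"urmann \cite{MS} proved that such lattices exist exactly in dimensions $m\ge10$. On the other side, the best length guarantee for algorithms that convert generators into a basis is of order $\sqrt m$; see Li and Nguyen \cite{LN} and Klein and Reuter \cite{KR}. The classical bounds need only $m$ linearly independent short vectors. Under that weaker hypothesis they are tight, as $\Z^m+\Z\cdot\frac12\mathbf 1_{[m]}$ shows.

Cai \cite{Cai}, extending Banaszczyk \cite{Ban93}, proved the Euclidean transference bound $\gl(L)\lambda_1(L^*)=O(m)$. The classical conversion then gives $O(m^{3/2})$ for bases. Corollary \ref{cor} comes within a factor $O(\sqrt{\kappa(m)})$ of the lower bound $\Omega(m)$ given by the Conway--Thompson lattices \cite{MH}. Averkov, Hofscheier and Nill \cite{AHN} asked how large a lattice width forces a unimodular simplex. Their upper bound is $2m$ times the flatness constant, and so is at least quadratic. Since the flatness constant is at least $m$, Corollary \ref{cor} answers this up to logarithmic factors.

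Several of our tools have well-known ancestors. Replacing generators by random combinations appears in the work of Wiedemann \cite{Wie} over finite fields, and of Chen and Storjohann \cite{ChS} over $\Z$ with dense combinations. Lemma \ref{lem:conc} is a variant of an observation of Odlyzko \cite{Odl}. Our treatment of large primes follows Ekedahl's sieve \cite{Eke}, and Lemma \ref{lem:stable} is a quantitative form of Bass's stable range condition \cite{Bass}. The rulers of Section \ref{sec:phase2} are addition chains in the style of Brauer \cite{Bra}. The lower bound uses unique neighbors, as in expander codes \cite{SS}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:sparse}}

In Sections \ref{sec:primitive}--\ref{sec:phase3} we fix $\gamma$, $A$ and a Euclidean norm $\|\cdot\|$ as in Theorem \ref{thm:sparse}. We put $L:=\mathcal L(A)$ and $\kappa:=\kappa(m)$. Implied constants depend only on $\gamma$. For bounded $m$ there are finitely many possible sets of columns, and the theorem is trivial. So we assume throughout that $m$ is large.

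The \emph{cost} of $v\in L$ is
\[
\max\Big\{\frac1\kappa\min\{\|x\|_1\mid Ax=v,\ x\in\Z^n\},\ \frac{\|v\|}{\sqrt\kappa}\Big\}.
\]
Cost is subadditive and invariant under negation. We must find a basis of vectors of cost $O(1)$.

\subsection{Primitive vectors}\label{sec:primitive}

Let $V$ be a list of vectors in a lattice $Q$. We write $\rk_pV$ for its rank in the vector space $Q/pQ$. If $V$ is linearly independent, its \emph{index} $\ind(V)$ is the index of $\Z V$ in $Q\cap\R V$. We call $V$ \emph{primitive} if it extends to a basis of $Q$. The Smith normal form gives the following.

\begin{fact}\label{fact:snf}
A list $V$ is primitive if and only if $\rk_pV=|V|$ for all $p$. If $V$ is linearly independent, then $\prod_pp^{|V|-\rk_pV}$ divides $\ind(V)$.
\end{fact}

Call an integer vector \emph{small} if its entries are at most $m^{\gamma+5}$ in absolute value, and put
\[
H:=2m\log_2\big(\sqrt{2m}\,m^{\gamma+5}\big)=O(m\log m).
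\]

\begin{fact}\label{fact:height}
Let $P\subseteq M\subseteq\Z^N$ be lattices with $N\le2m$ and $Q:=M/P$ torsion-free. Suppose that $\R P$ is spanned by small vectors of $P$. If a list $V$ of small vectors of $M$ is linearly independent in $Q$, then its index in $Q$ is at most $2^H$.
\end{fact}

Indeed, let $P_0\subseteq P$ be a basis of $\R P$ made of small vectors. The index of $V$ in $Q$ is at most the index of $P_0\cup V$ in $\Z^N$. The latter is the gcd of the maximal minors of $P_0\cup V$, and Hadamard's inequality applies.

We say that $u,v_1,\dots,v_n\in Q$ are \emph{tame} if every linearly independent list of vectors of the form $\xi_0u+\sum_j\xi_jv_j$, with $\xi_0\in\{0,1\}$ and integers $0\le\xi_j\le m^2$, has index at most $2^H$. In each application below, tameness is immediate from Fact \ref{fact:height}.

\begin{lemma}\label{lem:conc}
Let $v_1,\dots,v_n$ be vectors of rank at least $r$ over a field, and let $F$ be a uniformly random $\ell$-subset of $[n]$. Then $\sum_{j\in F}v_j$ takes each value with probability at most $((n-r+\ell)/n)^\ell$.
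\end{lemma}

\begin{proof}
We may assume $\ell\le r$. Let $I$ index $r$ independent vectors. A set $F$ with a given sum is determined by $F\setminus I$. So there are at most $\sum_{i\le\ell}\binom{n-r}i\le\binom{n-r+\ell}\ell$ such sets. Divide by $\binom n\ell$.
\end{proof}

The next lemma handles all primes at once.

\begin{lemma}\label{lem:sieve}
Let $u,v_1,\dots,v_n\in Q$ be tame, and let $1\le\ell\le r$ be integers with $\rk_p(v_1,\dots,v_n)>r$ for all $p$. Put $\beta:=1-(r-\ell)/n$. If
\begin{equation}\label{eq:sieve}
5\ell H\beta^{\ell-1}<r,
\end{equation}
then $u+\sum_jw_jv_j$ is primitive for some $w\in\{0,1,2\}^n$ with $\|w\|_1\le2\ell+1$.
\end{lemma}

\begin{proof}
Choose $r+1$ linearly independent vectors among the $v_j$. Call one of them $v_*$, and let $B$ be the list of the other $r$. Let $y$ be the sum of a random $\ell$-subset of $v_1,\dots,v_n$, and let $z$ be the sum of an independent random $\ell$-subset of $B$. Put $u':=u+y$ if this vector is outside $\R B$, and $u':=u+y+v_*$ otherwise. Then $B,u'$ is linearly independent. We show that $x:=u'+z$ is primitive with positive probability.

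Let $\nu_p:=r-\rk_pB$. By Fact \ref{fact:snf}, $\sum_p\nu_p\le H$. First suppose $\nu_p\ge1$. Conditioning on $z$, Lemma \ref{lem:conc} gives $\Pr[x\in pQ]\le2\beta^\ell$. Conditioning on $y$, it gives $\Pr[x\in pQ]\le((\nu_p+\ell)/r)^\ell$. Hence
\[
\Pr[x\in pQ]\le2\beta^{\ell-1}\,\frac{\nu_p+\ell}r\le\frac{4\ell\nu_p\beta^{\ell-1}}r .
\]
These primes contribute at most $4\ell H\beta^{\ell-1}/r$ in total.

Now fix $y$ and consider the primes with $\nu_p=0$. If $x\in pQ$, then $B,u'$ is dependent modulo $p$, so $p$ divides $\ind(B,u')$. There are at most $H$ such primes, and they do not depend on $z$. For each of them, $\Pr[x\in pQ\mid y]\le(\ell/r)^\ell\le\beta^{\ell-1}\ell/r$, because $\beta\ge\ell/r$. Altogether, $x$ fails to be primitive with probability at most $5\ell H\beta^{\ell-1}/r<1$.
\end{proof}

In lattices of low rank we use larger coefficients.

\begin{lemma}\label{lem:stable}
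Let $u,v_1,\dots,v_n\in Q$ be tame. Suppose that $v_1,\dots,v_n$ generate $Q$ and that $Q$ has rank at least $2$. Then $u+\sum_jw_jv_j$ is primitive for some integers $0\le w_j\le2m^2$.
\end{lemma}

\begin{proof}
Assume that $v_1,v_2$ are linearly independent, and let $X:=m^2$. Choose $\zeta,\xi_1,\dots,\xi_n$ independently and uniformly from $[X]$. Put $u':=u+\sum_j\xi_jv_j$ and $x:=u'+\zeta v_1$. For every $p$, two of the $v_j$ are independent modulo $p$, so $\Pr[x\in pQ]\le(1/p+1/X)^2$. The primes that are at most $X$ or divide $\ind(v_1)$ therefore contribute at most $\sum_pp^{-2}+o(1)<1/2$.

With probability at least $1-1/X$, the vectors $v_1,u'$ are linearly independent. Fix such a $u'$. Any remaining prime with $x\in pQ$ divides $\ind(v_1,u')$, and it excludes at most one value of $\zeta$. The total failure probability is thus less than $1/2+(H+1)/X<1$.
\end{proof}

\subsection{Reduction to $m+o(m)$ generators}\label{sec:phase1}

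\begin{prop}\label{prop:phase1}
$L$ is generated by at most $m+m/(\log m)^{1/5}$ vectors of cost $O(1)$.
\end{prop}

\begin{proof}
For a subgroup $M\subseteq L$ let $r_p(M):=\dim L/(M+pL)$. If $M$ has finite index, let $\sigma(M):=\sum_pr_p(M)$, and note that $\prod_pp^{r_p(M)}\le[L:M]$. If $\sigma(M)>0$, then adding a suitable column of $A$ to $M$ lowers $\sigma$. Hence $M$ and at most $\sigma(M)$ columns generate $L$.

Let $a_1,\dots,a_m$ be linearly independent columns, and let $M_0$ be the group they generate. Then $r_p(M_0)\le m$ and $[L:M_0]\le2^H$. Splitting the primes at $\sqrt{\log m}$ gives, in the spirit of \cite{DL},
\[
\sigma(M_0)\le m\sqrt{\log m}+\frac H{\log_2\sqrt{\log m}}=O(m\kappa).
\]
Fix an integer $K=\Theta(\kappa)$ with $\sigma(M_0)\le Km/8$.

\medskip\noindent\emph{Step 1: generating $L/M_0$ by about $m$ vectors.}
Given $M\supseteq M_0$, let $\Pi$ consist of $K$ primes with the largest positive values of $r_p=r_p(M)$. If fewer than $K$ values are positive, take all those primes. For $p\in\Pi$, fix $r_p$ columns that form a basis of $L/(M+pL)$. Choose $x_p$ uniformly among these columns and the zero vector. Let $g:=\sum_{p\in\Pi}\pm x_p$ with random signs, all choices being independent.

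Say that $g$ \emph{serves} $p$ if $g\notin M+pL$, so that adding $g$ to $M$ lowers $r_p$ by one. For $p\in\Pi$, this fails with probability at most $1/(r_p+1)$. Also $\E\|g\|^2\le K$. Hence some $g$ has the following three properties, whose failure probabilities are at most $1/100$, $1/100$ and $2/3$:
\begin{itemize}
\item $\|g\|\le10\sqrt K$, so that $g$ has cost $O(1)$;
\item $g$ serves every $p\in\Pi$ with $r_p\ge100K$;
\item $g$ serves at least a quarter of the primes in $\Pi$.
\end{itemize}
Starting from $M_0$, add such a vector $2\lceil m/2\rceil$ times. While $|\Pi|=K$, each addition lowers $\sigma$ by at least $K/4$. A prime with $r_p>m/2$ always lies in $\Pi$, since there are at most $K/4$ of them. So after half of the additions, fewer than $K$ primes have $r_p>0$, and all of them have $r_p\le m/2$. After the other half, every $r_p$ is below $100K$, and so $\sigma\le100K^2$. Adding at most this many columns, we obtain vectors $g_1,\dots,g_{m'}$ of cost $O(1)$ that generate $L/M_0$, with $m\le m'\le m+O(\kappa^2)$.

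\medskip\noindent\emph{Step 2: merging the $a_j$ into the $g_i$.}
Let $s:=\lfloor\sqrt\kappa\rfloor$ and $\delta:=s^{-1/2}$. A \emph{random word} is a sum $z=\sum_{l=1}^s\xi_la_{j_l}$, where the $j_l\in[m]$ and $\xi_l\in\{0,1\}$ are uniform and independent. Its cost is at most $1$. Let $b_i:=g_i+z_i$ for independent random words $z_i$, and let $M_1$ be generated by $b_1,\dots,b_{m'}$. Then $M_0+M_1=L$.

Fix $p$, and let $W_i:=L/(pL+\Z b_1+\dots+\Z b_{i-1})$. Call $i$ \emph{open} if at least $\delta m$ of the $a_j$ are linearly independent in $W_i$. Condition on $z_1,\dots,z_{i-1}$, suppose that $i$ is open, and fix such an independent set. Each index $j_l$ of $z_i$ picks a new member of this set with conditional probability at least $\delta/2$. If this happens $Y$ times, then $b_i$ vanishes in $W_i$ with probability at most $2^{-Y}$ over the $\xi_l$. Therefore
\[
\Pr[b_i=0\text{ in }W_i]\le\E\,2^{-Y}\le(1-\delta/4)^s\le\exp(-\sqrt s/4).
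\]
Suppose that $r_p(M_1)\ge\delta m$. Since the $a_j$ span $L/(M_1+pL)$, every $i$ is then open. Moreover, $b_i=0$ in $W_i$ for at least $t:=\lceil\delta m\rceil$ indices $i$. Thus
\[
\Pr[r_p(M_1)\ge\delta m]\le\binom{2m}t\exp(-t\sqrt s/4)\le\exp(-\delta m).
\]
By a union bound, we can fix the $z_i$ so that $r_p(M_1)<\delta m$ for all $p\le2^{H/(\delta m)}=\exp(O(\log^2m))$. Taking $p=2$ shows that $M_1$ has rank greater than $m-\delta m$. Adding fewer than $\delta m$ columns gives a group $M_2$ of rank $m$, whose index in $L$ is at most $2^H$ by Fact \ref{fact:height}. The inequality $p^{r_p(M_2)}\le2^H$ now takes care of the larger primes. So $r_p(M_2)\le\delta m$ for every $p$, and $\sigma(M_2)\le H$.

\medskip\noindent\emph{Step 3: completing the generating set.}
Let $M\supseteq M_2$ and $r_p=r_p(M)\le\delta m$. At least $r_p$ of the $a_j$ lie outside $M+pL$. For a random word $z$, concavity in $r_p$ gives
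\[
\Pr[z\notin M+pL]\ge\frac12\Big(1-\Big(1-\frac{r_p}m\Big)^s\Big)\ge\frac{r_p}{2\delta m}\big(1-(1-\delta)^s\big)\ge\frac{r_p}{4\delta m}.
\]
So adding some word multiplies $\sigma$ by at most $1-1/(4\delta m)$. After $\lceil8\delta m\log\log m\rceil$ such additions we have $\sigma\le H/\log^2m$, and we finish with single columns. The total number of generators is $m+O(\delta m\log\log m)$. Since $\delta\sim\kappa^{-1/4}$, the proposition follows.
\end{proof}

\subsection{Reduction to $m+1$ generators}\label{sec:phase2}

Let $V=(v_1,\dots,v_N)$ generate $L$, and view $V$ also as a matrix. Its \emph{excess} is $k:=N-m$. Its \emph{relation lattice} is $\cR:=\{x\in\Z^N\mid Vx=0\}$, which has rank $k$. Let $c_j\in\cR^*$ be the functional $x\mapsto x_j$. The lattice $\cR^*$ is the quotient of $\Z^N$ by the integer points of the row space of $V$, and $c_j$ is the image of $e_j$. In particular, Fact \ref{fact:height} applies to $\cR^*$ when $N\le2m$ and the $v_j$ have cost $O(1)$.

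Call $S\subseteq[N]$ a \emph{carrier} if the $c_j$ with $j\in S$ generate $\cR^*$.

\begin{lemma}\label{lem:dual}
A set $S$ is a carrier if and only if $(v_j)_{j\notin S}$ is primitive in $L$.
\end{lemma}

\begin{proof}
The exact sequence $0\to\cR\to\Z^N\to L\to0$ splits. Hence $\cR/p\cR$ is the space of linear relations among the $v_j$ in $L/pL$. Both conditions say that, for every $p$, no nonzero element of this space vanishes on $S$.
\end{proof}

A generator $v_h$ is redundant exactly when $c_h$ is primitive; compare \cite[Proposition 3]{DL}. We need a version of this for combinations of the $c_j$. Let $w\in\Z^N$ and $d\ge2$. Call $T\subseteq[N]$ a \emph{$d$-ruler for $w$} if the following hold, with repeated summands allowed:
\begin{itemize}
\item the \emph{marks} $w_h$, $h\in T$, are distinct positive integers, and one of them is $1$;
\item every other mark is a sum of two smaller marks;
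\item for every $j\notin T$, $|w_j|$ is a sum of at most $d$ marks.
\end{itemize}

\begin{lemma}\label{lem:delete}
Suppose that $\sum_jw_jc_j$ is primitive in $\cR^*$ and that $T$ is a $d$-ruler for $w$. Then we obtain a generating list of excess $k-1$ by deleting the vector with mark $1$ and adding to every other $v_j$ with $w_j\ne0$ a suitable signed sum of at most $d$ vectors $v_h$, $h\in T$. Every carrier disjoint from $T$ remains a carrier.
\end{lemma}

\begin{proof}
Let $h_1$ have mark $1$. For $j\ne h_1$, choose $f_j$ with $w\cdot f_j=0$ by adding to $e_j$ a signed sum of at most $d$ vectors $e_h$, $h\in T$. Use smaller marks if $j\in T$, and take $f_j=e_j$ if $w_j=0$. By triangularity, $e_{h_1}$ and the $f_j$ form a basis of $\Z^N$. So the $f_j$ form a basis of $W:=\{x\in\Z^N\mid w\cdot x=0\}$.

By primitivity, some $x\in\cR$ has $w\cdot x=1$. Thus $\Z^N=W\oplus\Z x$, and the vectors $Vf_j$ generate $L$. Their relation lattice is $\cR\cap W$, written in the basis $(f_j)$. For $j\notin T$, the new functional $c_j$ is the restriction of the old one. Since $\cR\cap W$ is a direct summand of $\cR$, restriction of functionals is surjective. This proves the last claim.
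\end{proof}

With $R:=\lceil m^{1/4}\rceil$, our standard set of marks is
\[
D(Y):=\{iR^l\mid 1\le i<R,\ l\ge0,\ iR^l\le Y\}.
\]
Each element other than $1$ is a sum of two smaller ones. If $Y=m^{O(1)}$, then $|D(Y)|=O(m^{1/4})$, and every integer in $[0,Y]$ is a sum of $O(1)$ elements of $D(Y)$.

We have to delete many generators while changing each of the others only $O(1)$ times. To achieve this, we charge the deletions to a small carrier, and we keep moving the carrier to unused indices.

\begin{prop}\label{prop:phase2}
$L$ has a generating list of $m+1$ vectors of cost $O(1)$ with a carrier of size $o(m)$.
\end{prop}

\begin{proof}
Let $E_0:=m/(\log m)^{1/5}$. For $m^{1/4}\le E\le E_0$, put $\rho:=(m/E)^{1/8}$. Then
\begin{equation}\label{eq:rho}
\rho\ge(\log m)^{1/40},\qquad E\ge\rho^{8/3},\qquad H=O(\rho^{48}E).
\end{equation}
We describe three operations on a generating list of vectors of cost $O(1)$ with excess $k\le E$.

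\medskip\noindent\emph{Move. Let $S,S'$ be disjoint, with $S\cup S'$ a carrier and $|S'|=\lceil\rho E\rceil$. We can make $S'$ a carrier by adding to each $v_j$, $j\in S$, a sum of at most $101$ vectors indexed by $S'$.}

It suffices to remove one index $j\in S$ from the carrier and repeat. By Lemma \ref{lem:dual}, the vectors outside $S\cup S'$ form a primitive list. Let $Q$ be the quotient of $L$ by them. Every relation among $(v_i)_{i\in S'}$ in $Q/pQ$ extends to a relation of $V$ modulo $p$. So these vectors have rank at least $|S'|-k$ in $Q/pQ$. Apply Lemma \ref{lem:sieve} to them with $u=v_j$, $r=|S'|-k-1$ and $\ell=50$. Here $\beta=(k+51)/|S'|\le2/\rho$. By \eqref{eq:rho}, the left side of \eqref{eq:sieve} is $O(E/\rho)$, which is less than $r$. So we can make $v_j$ primitive in $Q$. The list still generates $L$, and by Lemma \ref{lem:dual} the set $(S\setminus\{j\})\cup S'$ is now a carrier.

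\medskip\noindent\emph{Sparse deletion. Let $k>E/2$, let $S$ be a carrier of size $\lceil\rho E\rceil$, and let $h\notin S$. Let $S_0\subseteq S$ satisfy $|S\setminus S_0|\le E/4$. We can delete $v_h$ after subtracting $v_h$ or $2v_h$ from $O(\rho^2)$ vectors indexed by $S_0$.}

The list $(c_j)_{j\in S_0}$ has rank at least $k-E/4>E/4$ modulo every prime. Apply Lemma \ref{lem:sieve} to it in $\cR^*$, with $u=c_h$, $r=\lfloor E/4\rfloor$ and $\ell=\lceil\rho^2\rceil=o(E)$. Here $\beta\le1-1/(5\rho)$. The left side of \eqref{eq:sieve} is at most $E\rho^{O(1)}\exp(-\Omega(\rho))$, which is less than $r$. We obtain a primitive vector $c_h+\sum_{j\in S_0}w_jc_j$. Now use Lemma \ref{lem:delete} with the $2$-ruler $\{h\}$.

\medskip\noindent\emph{Dense deletion. Let $k\ge2$, let $S$ be a carrier, and let $T$ be a disjoint set of $|D(2m^2)|$ indices. We can delete one vector of $T$ after changing each other vector of $S\cup T$ by a signed sum of $O(1)$ vectors of $T$.}

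Give $T$ the marks $D(2m^2)$. Apply Lemma \ref{lem:stable} in $\cR^*$ to $u=\sum_{h\in T}w_hc_h$ and $(c_j)_{j\in S}$. Then apply Lemma \ref{lem:delete}.

\medskip
After either kind of deletion, $S$ is still a carrier. We now schedule the operations. Take the list from Proposition \ref{prop:phase1}, padded with zero vectors to have excess $\lfloor E_0\rfloor$, and set $E=E_0$. The set of all indices is a carrier, so an initial move produces a carrier of size $\lceil\rho E\rceil$. All costs are still $O(1)$. From now on, call an index \emph{fresh} if it is outside this first carrier and has taken part in no later operation.

While $E\ge2m^{1/4}$, we proceed in rounds. In a round we perform sparse deletions of fresh indices, always taking $S_0$ to be the part of the carrier not yet changed in this round. We stop when $k\le E/2$ or when more than $E/4$ vectors of the carrier have been changed. If $k\le E/2$, we halve $E$ and update $\rho$. In either case, the round ends by moving the carrier to $\lceil\rho E\rceil$ fresh indices.

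For a given $E$, each round except the last deletes $\Omega(E/\rho^2)$ vectors. So there are $O(\rho^2)$ rounds, and they use $O(\rho^3E)=O(m/\rho^5)$ fresh indices. As $E$ is halved, $\rho$ grows geometrically from $(\log m)^{1/40}$. Hence all these rounds together use $o(m)$ fresh indices.

Once $E<2m^{1/4}$, we keep $E$ fixed. Until $k=1$, we alternate a dense deletion with fresh $T$ and a move to fresh indices. This uses $O(E(\rho E+m^{1/4}))=O(m^{19/32})$ more fresh indices. So the fresh indices never run out.

After the initial move, each vector is changed at most twice: once in a deletion and once in a move. Each change adds or subtracts $O(1)$ vectors that have not themselves been changed since the initial move. All costs therefore remain $O(1)$ throughout.
\end{proof}

\subsection{Removing the last generator}\label{sec:phase3}

When the excess is $1$, the lattice $\cR^*$ is $\Z$, and its only primitive elements are $\pm1$. Sieving no longer helps, since we must solve an equation exactly. We choose a random solution, and then find a ruler among the short sums of its coordinates.

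\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take $V$ and the carrier $S$ from Proposition \ref{prop:phase2}, so $N=m+1$. Write $\cR=\Z c$, and identify the functionals $c_j$ with the coordinates of $c$. Then $\gcd(c_j:j\in S)=1$. Let
\[
\Lambda:=\{y\in\Z^N\mid c\cdot y=0\}.
\]
The coordinates outside $S$ of a vector of $\Lambda$ can be prescribed arbitrarily.

Choose disjoint pairs $\{j,j'\}$ of indices outside $S$ with $|c_j|\le|c_{j'}|$. Here $j$ runs over a set $J$ with $|J|\ge m/3$ and one further index $o$. Put $f_j:=e_j-(c_j/c_{j'})e_{j'}$, reading $0/0$ as $0$. These vectors are orthogonal to $c$, have disjoint supports, and satisfy $\|f_j\|_\infty=1$.

\medskip\noindent\emph{Step 1: polynomial bounds.}
We claim that there is an integer $Y=m^{O(1)}$ with the following properties.
\begin{enumerate}
\item[(a)] The lattice $\Lambda_0:=\{y\in\Lambda\mid y_o=0\}$ is generated by vectors $y^1,\dots,y^m$ with $\|y^i\|_1\le Y$.
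\item[(b)] For every nonzero $x\in\{0,\pm1\}^N$ supported on $J$, there is $\eta\in\Z^m$ with $\|\eta\|_\infty\le Y$ and $x\cdot\sum_i\eta_iy^i=1$.
\item[(c)] For every $u\in\R^N$ with $c\cdot u=0$ and $u_o\in\Z$, there is $w'\in\Z^N$ with $c\cdot w'=1$, $w'_o=u_o$ and $\|w'-u\|_1\le Y$.
\end{enumerate}
The rows of $V$ are $m$ linearly independent vectors of $\Lambda$ of norm $m^{O(1)}$. So $\Lambda$ has covering radius $m^{O(1)}$. It is generated by its points in the parallelepiped spanned by these rows, so by \eqref{eq:classical} it has a basis of norm $m^{O(1)}$. The $o$-coordinates of this basis have gcd $1$. B\'ezout coefficients of polynomially bounded integers can be taken polynomially bounded. Hence some $y^0\in\Lambda$ of norm $m^{O(1)}$ has $y^0_o=1$. Subtracting multiples of $y^0$ from the basis vectors gives (a).

The integers $x\cdot y^i$ have gcd $1$, because the coordinates on $J$ of a vector of $\Lambda_0$ are arbitrary. This gives (b). For (c), the integer solutions of $c\cdot w'=1$ form a coset of $\Lambda$ in the hyperplane through $u+c/\|c\|_2^2$. Round this point to the coset, and correct the $o$-coordinate with a multiple of $y^0$.

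\medskip\noindent\emph{Step 2: a well-spread solution.}
Let $q$ be a prime between $2m^2Y^3$ and $4m^2Y^3$. Choose $\xi_j\in[q]$ for $j\in J$ uniformly and independently. Let $w'$ be given by (c) for $u:=qf_o+\sum_{j\in J}\xi_jf_j$. Independently, choose a uniform integer point $\zeta$ of $[-mY^2,mY^2]^m$, and put $w:=w'+\sum_i\zeta_iy^i$. Then
\begin{equation}\label{eq:w}
c\cdot w=1,\qquad w_o=q,\qquad\|w\|_\infty\le q+Y+m^2Y^3\le2q.
\end{equation}
We claim that for every $x$ as in (b) and every integer $a$,
\begin{equation}\label{eq:spread}
\Pr[x\cdot w=a]\le9/q.
\end{equation}
The integer $x\cdot u=\sum_{j\in J}x_j\xi_j$ takes each value with probability at most $1/q$, and it differs from $x\cdot w'$ by at most $Y$. So $x\cdot w'$ lies in any given set of $Y$ consecutive integers with probability at most $3Y/q$. By independence, the same holds for $x\cdot\tilde w$, where $\tilde w$ is defined like $w$ using the larger box $[-(m+1)Y^2,(m+1)Y^2]^m$.

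The larger box has at most $(1+1/m)^m<3$ times as many integer points as the smaller one. For $0\le l<Y$, the map $\zeta\mapsto\zeta+l\eta$ injects the smaller box into the larger one and raises $x\cdot w$ by $l$. Hence $\Pr[x\cdot w=a]\le3\Pr[x\cdot\tilde w=a+l]$. Averaging over $l$ proves \eqref{eq:spread}.

\medskip\noindent\emph{Step 3: short sums cover all residues.}
Write $w(F):=\sum_{j\in F}w_j$. Choose $\lfloor\sqrt m/3\rfloor$ disjoint blocks $U\subseteq J$ of size $\lfloor\sqrt m\rfloor$. Since $q=m^{O(1)}$, there is a constant $t$ with $\binom{|U|}t\ge q$. For distinct $t$-subsets $F,F'$ of a block, we have $|w(F)-w(F')|\le4tq$. So by \eqref{eq:spread}, the two sums are congruent modulo $q$ with probability at most $9(8t+1)/q\le81t/q$.

Let $\pi_U$ be the fraction of all ordered pairs of $t$-subsets of $U$ with congruent sums. Let $n_U$ be the number of residues modulo $q$ attained by these sums. Then $\E\pi_U\le82t/q$, and $n_U\ge1/\pi_U$ by Cauchy--Schwarz. Jensen's inequality gives $\E n_U\ge q/(82t)$. Fix $w$ for which the average of $n_U$ over the blocks is at least this large. Since $n_U\le q$, at least a $1/(164t)$ fraction of the blocks have $n_U\ge q/(164t)$.

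The Cauchy--Davenport theorem states that $|X+X'|\ge\min\{q,|X|+|X'|-1\}$ for nonempty $X,X'\subseteq\Z/q\Z$. So in any union of $165t$ such blocks, every residue is the sum over some subset of size $165t^2$. We can form $\Omega(\sqrt m)$ disjoint unions of this kind.

\medskip\noindent\emph{Step 4: the ruler.}
Since $|D(2q)|=O(m^{1/4})$, we can use a different union for each $\tau\in D(2q)$. This gives pairwise disjoint sets $F_\tau\subseteq J$ of size $165t^2$ with $w(F_\tau)=\tau+l_\tau q$ for integers $l_\tau$. By \eqref{eq:w}, $|l_\tau|=O(1)$. Pick $h_\tau\in F_\tau$, and change the basis of $\Z^N$ by replacing each $e_{h_\tau}$ with $\mathbf 1_{F_\tau}-l_\tau e_o$. This change is unimodular. It replaces $v_{h_\tau}$ by $\sum_{j\in F_\tau}v_j-l_\tau v_o$, which has cost $O(1)$.

In the new basis, the linear form $x\mapsto w\cdot x$ has coefficient $\tau$ at $h_\tau$, and its other coefficients are unchanged. So the indices $h_\tau$ form an $O(1)$-ruler for it. The form still takes the value $1$ on a relation. Lemma \ref{lem:delete} now gives $m$ vectors of cost $O(1)$ that generate $L$. They form the required basis.
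\end{proof}

\subsection{Upper bound on $\bl(L)$}\label{sec:upper}

To pass to arbitrary lattices, we factor out very short vectors and use short dual vectors as coordinates. We need two theorems of Banaszczyk \cite{Ban93} on a Euclidean lattice $L$ of rank $d$. First, $L^*$ has $d$ linearly independent vectors of length at most $d/\lambda_1(L)$. Second, $\mu(L)\lambda_1(L^*)\le d/2$.

\begin{proof}[Proof of \eqref{eq:any} and \eqref{eq:euclid}]
Scale so that $\gl(L)=1$, and put $L_m:=L$. Suppose that $L_j$ has rank $j\ge1$ and that a shortest nonzero vector $u_j\in L_j$ has norm at most $1/j^2$. Then let $L_{j-1}:=L_j/\Z u_j$, with the quotient norm modulo $\R u_j$. This norm is Euclidean if the original one is, and $\gl(L_{j-1})\le1$. Every vector of $L_{j-1}$ lifts to $L_j$ with an increase in norm of at most $1/(2j^2)$. A lifted basis together with $u_j$ is a basis of $L_j$.

Let the process stop at rank $d$. Since $\sum_j1/(2j^2)<1$, we have
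\[
\bl(L)\le\max\{1,\bl(L_d)\}+1,
\]
where $\bl(L_0):=0$. If $d\le2$, we are done by \eqref{eq:classical}. Otherwise $\lambda_1(L_d)>1/d^2$. By John's theorem there is a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$. In this norm, $L_d^*$ has linearly independent vectors $\phi_1,\dots,\phi_d$ of length at most $d^3$.

The map $v\mapsto(\phi_1(v),\dots,\phi_d(v))$ embeds $L_d$ in $\Z^d$. It sends the generators of norm at most $1$ to the columns of a matrix with entries at most $d^4$ in absolute value. Apply Theorem \ref{thm:sparse} with $\gamma=4$. Its first statement and the triangle inequality give $\bl(L_d)=O(\kappa(d))$. In the Euclidean case, its second statement gives $\bl(L_d)=O(\sqrt{\kappa(d)})$. Finally, $\kappa(d)=O(\kappa(m))$ for $3\le d\le m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In any norm, $\gl(L)\le2\mu(L)$. Indeed, the closed balls of radius $\mu(L)$ around the lattice points form a locally finite cover of a connected space, so their intersection graph is connected. The first part now follows from \eqref{eq:euclid} and $\mu(L)\lambda_1(L^*)\le m/2$.

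For the second part we follow the approach to flatness of \cite{BLPS}. For a convex body $U$ with the origin in its interior, let $M(U)$ be the mean of its gauge over the Euclidean unit sphere. Banaszczyk \cite{Ban96} proved that, for origin-symmetric bodies $U,U'$,
\[
\mu(L,U)\,\lambda_1(L^*,U')=O\big(m\,M(U)M(U')\big),
\]
where the second argument indicates the unit ball. Bizeul and Klartag \cite[Corollary 1.7 and (15)]{BK} proved that $M(K)M(K^\circ)=O(\log^3m)$ for a convex body $K$ in isotropic position.

Apply an affine map that puts the given body $K$ in isotropic position. It takes $\Z^m$ to a translate of a lattice $L$. Let $U:=K\cap(-K)$ and $U':=(K-K)^\circ$. Then $M(U)\le2M(K)$, $M(U')=2M(K^\circ)$, and $\lambda_1(L^*,U')$ is the lattice width $\omega$. Hence $\mu(L,U)=O(m\log^3m/\omega)$. In the norm of $U$, the translate of $L$ has a point $z$ of norm at most $\mu(L,U)$. By \eqref{eq:any}, $L$ has a basis $b_1,\dots,b_m$ of norm $O(\kappa(m)\mu(L,U))$. If $\omega\ge Cm\log^4m$ with $C$ large, then $z$ and all the $z+b_i$ lie in $U\subseteq K$.
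\end{proof}

\subsection{Lower bound on $\bl(L)$}\label{sec:lower}

It remains to prove the tightness statement of Theorem \ref{thm:main}. We construct a lattice in which each of $\Omega(\kappa(m))$ primes occurs in the denominators of about half of the vectors of any basis, at least. Expansion then forces a vector with many primes in its denominators to be long.

\begin{prop}\label{prop:lower}
Let $\theta\in\{1,2\}$. For all large $m$, there is a lattice $L$ of rank $m$ in $\ell_\theta^m$ with $\lambda_1(L)=\gl(L)=1$ and $\bl(L)=\Omega(\kappa(m)^{1/\theta})$.
\end{prop}

\begin{proof}
Let $k:=\lfloor\kappa(m)/20\rfloor$ and $r:=\lfloor m/2\rfloor$. Let $p_1,\dots,p_k$ be the first $k$ primes greater than $18$. By the prime number theorem they are at most $\log m$, so $P:=p_1\cdots p_k\le m^{1/20}$. For $i\in[k]$ and $j\in[r]$, let $F_{ij}$ consist of $j$ and a uniformly random $(p_i^\theta-1)$-subset of $[m]\setminus[r]$. These subsets are chosen independently.

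Fix a family of $s\le\sqrt m$ of the sets $F_{ij}$, and reveal their random elements one at a time. There are at most $s\log^2m$ draws. Each repeats an earlier element with conditional probability at most $3s\log^2m/m$. So the probability of $4s$ or more repeats is at most $(3\log^4m/\sqrt m)^{4s}$. There are at most $(km)^s$ such families, and the sum of the resulting bounds over $s\ge1$ is $o(1)$. Fix an outcome in which every such family has fewer than $4s$ repeats. Each repeat accounts for at most two shared occurrences, and the elements $j$ account for at most $s$ more. We obtain:
\begin{quote}
$(*)$ In every family of $s\le\sqrt m$ sets $F_{ij}$, there are at most $9s$ pairs $(F,a)$ such that $F$ is in the family, $a\in F$, and $a$ also lies in another member of the family.
\end{quote}

Let $L$ be generated by $e_1,\dots,e_m$ and the vectors $g_{ij}:=\mathbf 1_{F_{ij}}/p_i$. All these generators have norm $1$. Every $v\in L$ is congruent modulo $\Z^m$ to a sum $\sum_{i,j}\alpha_{ij}g_{ij}$ with integers $0\le\alpha_{ij}<p_i$. For $j\in[r]$ we have $v_j\equiv\sum_i\alpha_{ij}/p_i\pmod1$, so the $\alpha_{ij}$ are unique. Thus
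\begin{equation}\label{eq:group}
L/\Z^m\cong\bigoplus_{i=1}^k(\Z/p_i\Z)^r.
\end{equation}
Let $s=s(v)$ be the number of nonzero $\alpha_{ij}$, and consider the corresponding family of sets.

Suppose that $s\le\sqrt m$. A coordinate that lies in $F_{ij}$ and in no other member of the family contributes at least $p_i^{-\theta}$ to $\|v\|_\theta^\theta$. Since $|F_{ij}|=p_i^\theta$, property $(*)$ gives
\[
\|v\|_\theta^\theta\ge s-9s/18=s/2.
\]
If $s=1$, no coordinate is shared, and $\|v\|_\theta\ge1$.

Suppose that $s>\sqrt m$. Then at least $\sqrt m/k$ of the first $r$ coordinates of $v$ are not integers, and each has absolute value at least $1/P$. So $\|v\|_\theta^\theta\ge m^{2/5}/k\ge k$.

Vectors with $s=0$ are integral. Hence every nonzero vector of $L$ has norm at least $1$, and $\lambda_1(L)=\gl(L)=1$.

Any basis of $L$ generates the group \eqref{eq:group}. So for each $i$, at least $r$ basis vectors have a nonzero component in the $i$-th summand. Some basis vector $v$ therefore has $s(v)\ge kr/m\ge k/3$. In both cases above, $\|v\|_\theta^\theta\ge k/6$.
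\end{proof}

\begin{remark}
The same example shows that Theorem \ref{thm:sparse} is tight already for $\gamma=1$, even if only the support is counted. Let the columns of $A$ be the vectors $Pe_j$ and $Pg_{ij}$, so that $\|A\|_\infty\le m^{1/20}$. By the uniqueness of the $\alpha_{ij}$, every integer solution of $Ax=Pv$ has $\|x\|_0\ge s(v)$. Hence every basis of $\mathcal L(A)$ contains a vector that needs $\Omega(\kappa(m))$ columns.
\end{remark}

\end{document}
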